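# Tight Bounds for Online AUROC with a Fixed Number of Score Bins on Imbalanced Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner for imbalanced streaming data is often judged by the area under the ROC curve (AUROC) of the scores it has issued so far. Yan et al. (2017) maintain this value in tables of $m$ score bins, and leave open how to bound it. We determine, up to constants, the best possible regret in this measure against a finite pool of classifiers scored with the same $m$ bins. The stream is arbitrary but fixed in advance, its length is unknown, and we take the limit in which both classes have many examples. For $m\ge32$ and imbalance ratio at most $\rho\ge4$, the minimax expected regret at a given round is
$$\Theta\big(\min\{\ln\rho/m,\ (\ln m/m)^{1/3}\}\big).$$
For the largest regret over all rounds it is $\Theta(\min\{\ln\rho/m,1\})$. With unbounded imbalance the latter is at least $1/4$ for every $m$, and tends to exactly $1/4$ as $m$ grows.

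## Introduction

In fraud detection, click prediction and event monitoring, examples arrive one at a time and one class is rare. Accuracy says little on such streams, so a learner is often judged by its *online AUROC*. This is the AUROC of the scores it issued before seeing the labels.

Yan et al. (2017) proposed online multiple cost-sensitive learning (OMCSL) for this setting. It trains $K$ classifiers, tracks the online performance of each, and follows one drawn by exponential weights. To avoid storing the stream, it computes AUROC from two tables that count the positive and negative examples in $m$ score bins. Their Proposition 2 compares a weighted average of the classifiers' performances with the best one. It does not bound the AUROC of the scores that the learner actually issues, and the authors name such a bound as a remaining challenge.

One might expect a better algorithm to have vanishing regret. The classifiers are scored with the same table as the learner, so rounding seems to handicap both sides equally. We show that this is false. The learner must assign bins before it knows which scores will need to be separated later, and imbalance makes this harder.

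Our results, for long streams of unknown length, are as follows.

- Any rule that passes on the score of one of the classifiers, as OMCSL does, can suffer regret $1/4$ with two classifiers, three bins and a class ratio near 2.
- For unrestricted learners, $m\ge32$ and imbalance at most $\rho\ge4$, the optimal expected regret at a given round has order $\ln\rho/m$ until it saturates at $(\ln m/m)^{1/3}$.
- If the guarantee must hold at all rounds together, the regret keeps growing with $\rho$ until it is constant. For large $m$ its limiting value tends to $1/4$.

The lower bounds allow the learner unlimited memory and computation. They use non-stationary streams and arbitrary classifiers, so they do not conflict with results for i.i.d. data.

After reviewing related work, we define the regret and prove the lower bounds. We then give matching algorithms and collect the results in Theorem 1.

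## Related Work

Work on online AUROC maximization mostly bounds regret in a convex surrogate loss (Zhao et al. 2011; Gao et al. 2013). Kotłowski et al. (2024) optimize functions of the confusion matrix on i.i.d. streams, and show that vanishing regret can fail on adversarial ones. Byrne (2015, Example 5) observed that a forecaster with unlimited precision attains online AUROC 1 with no information, by always scoring between the past negatives and the past positives. Some restriction on the scores is therefore needed for our question to be meaningful, and the table of Yan et al. supplies one.

Binned AUROC has also been studied as an approximation problem. For example, quantile bins approximate the AUROC of given scores to within $O(1/m)$ (Cormode and Markov 2022). In our problem the bins are assigned irrevocably and the benchmark is binned too. Irrevocable placement also appears in online sorting (Aamand et al. 2023) and secretary ranking (Assadi, Balkanski, and Paes Leme 2018), under different objectives. We know of no earlier lower bound on online AUROC regret in terms of table length and imbalance.

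Several of our tools are borrowed. Proposition 5 adapts game-based omniprediction (Okoroafor, Kleinberg, and Kim 2025; Gibbs and Tibshirani 2025), using the update of Cesa-Bianchi, Mansour, and Stoltz (2007). The passage from costs to ROC curves follows the convex hull view of Provost and Fawcett (2001). Bisection is the standard adversary for thresholds (Littlestone 1988). The constant $1/4$ comes from the $3/4$ bound for nontransitive cycles of independent random variables (Usiskin 1964; Trybuła 1965). Our main technical contributions are the three-scale construction in Proposition 4 and the matching reuse of bins in Algorithm 1.

## Online AUROC with $m$ Bins

Write $[m]=\{1,\dots,m\}$. At round $t$, the $K$ classifiers announce bins $s_t^1,\dots,s_t^K\in[m]$. The learner chooses $s_t\in[m]$, possibly at random, and then sees $y_t\in\{0,1\}$. The *stream*, consisting of the announcements and labels, is finite and fixed in advance.

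Let $P_t$ and $N_t$ count the positive and negative examples so far. Let $\psi(u)$ be $1$, $1/2$ or $0$ according as $u>0$, $u=0$ or $u<0$. The online AUROC and the regret are
$$A_t(s)=\frac1{P_tN_t}\sum_{\substack{a,b\le t\\ y_a=1,\ y_b=0}}\psi(s_a-s_b),\qquad r_t=\max_jA_t(s^j)-A_t(s),$$
with $A_t=1/2$ if a class is absent. Round $t$ is *admissible* if $\min\{P_t,N_t\}\ge n$ and $1/\rho\le P_t/N_t\le\rho$. The learner knows $m,K,n,\rho$, but not the length of the stream. Define
$$R(m,\rho)=\sup_K\lim_{n\to\infty}\ \inf_{\text{learner}}\ \sup_{\text{stream}}\ \max_{t\text{ admissible}}\mathbb E\,r_t,$$
$$R^{\max}(m,\rho)=\sup_K\lim_{n\to\infty}\ \inf_{\text{learner}}\ \sup_{\text{stream}}\ \mathbb E\max_{t\text{ admissible}}r_t .$$
Streams with no admissible round are ignored. The limits exist by monotonicity in $n$, and $R\le R^{\max}$. Constants in our regret bounds are absolute.

## Lower Bounds

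We build streams from blocks. A block $B$ has a *mass* $q_B>0$ and *odds* $x_B>0$. At scale $S$ it consists of $\lceil Sq_B(1+x_B)\rceil$ rounds with independent labels, each positive with probability $x_B/(1+x_B)$.

An *instance* is a sequence of at least two blocks with distinct odds in $[1/\rho,1]$. Put $\bar P=\sum_Bq_Bx_B$ and $\bar N=\sum_Bq_B$. The *weight* of a pair of blocks is
$$w(B,B')=\frac{q_Bq_{B'}\,|x_B-x_{B'}|}{\bar P\bar N}.$$
The announcements will be deterministic functions of $t$. Let $\mu_B$ be the empirical distribution of the learner's bins in $B$, and let $M_B\in[m]$ be its lower median. Write $\psi(\mu,\mu')=\mathbb E\,\psi(X-X')$ for independent $X\sim\mu$ and $X'\sim\mu'$. A pair with $x_B>x_{B'}$ is *inverted* if $M_B\le M_{B'}$.

**Lemma 1.** *At the end of an instance, the learner's AUROC is*
$$A^*-\sum_{x_B>x_{B'}}w(B,B')\,\psi(\mu_{B'},\mu_B)+o(1).\tag{1}$$
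*Here $A^*$ is the limiting AUROC of ranking the blocks by odds, and $o(1)$ tends to zero in $L^1$ as $S\to\infty$, uniformly over learners. An inverted pair contributes at least $w(B,B')/8$ to the sum.*

*Proof.* The bin $s_t$ is chosen before $y_t$ is drawn. So the numbers of negatives and positives of $B$ in bin $i$ are $Sq_B\mu_B(i)$ and $Sq_Bx_B\mu_B(i)$, up to rounding and martingales of variance $O(S)$. The AUROC is therefore
$$\frac1{\bar P\bar N}\sum_{B,B'}q_Bx_Bq_{B'}\,\psi(\mu_B,\mu_{B'})+o(1).$$
Substituting $\psi(\mu,\mu')+\psi(\mu',\mu)=1$ gives (1). For an inverted pair, the event $X_B\le M_B\le M_{B'}\le X_{B'}$ has probability at least $1/4$, and on it $\psi(X_{B'}-X_B)\ge1/2$. ∎

We call the sum in (1) the *loss*. Since $1/\rho<\bar P/\bar N<1$, the last round of an instance is admissible with probability tending to one. Our random streams are independent of the learner's coins, so a lower bound on average implies one for some fixed stream. We may thus work in the limit $S\to\infty$.

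### Selecting among the Classifiers

**Proposition 1.** *Let $m\ge3$ and $K=2$, and suppose that always $s_t\in\{s_t^1,s_t^2\}$. There are arbitrarily long streams, with majority-to-minority ratio tending to 2, on which the final expected regret is at least $1/4-o(1)$.*

*Proof.* Begin with $2S$ fair labels, during which the classifiers announce bins 1 and 3. Let $u$ be the fraction of these rounds in which the learner uses bin 1. Then give $S$ rounds in which both classifiers announce bin 2 and all labels equal one fair coin.

By the counting in Lemma 1, the final AUROC is $1/4+u/2+o(1)$ if that coin is 1, and $1/4+(1-u)/2+o(1)$ otherwise. Its mean tends to $1/2$. The classifiers have $u=1$ and $u=0$, so the better one tends to $3/4$. ∎

**Remark:** No choice of sampling probabilities in OMCSL avoids this example. From now on the learner may use any bin.

### Regret over All Rounds

**Proposition 2.** *$R^{\max}(m,\rho)\ge(1/64-4^{-m})(1-\rho^{-1/m})$, already with $K=2$.*

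*Proof.* Take blocks $B_0,\dots,B_m$ with masses $2^i$ and odds $x_i=\rho^{i/m-1}$. Let $\kappa=1-\rho^{-1/m}$. At the end of $B_i$ we have $\bar N\le2^{i+1}$ and $\bar P\le2^{i+1}x_i$, so $w(B_i,B_{i-1})\ge\kappa/8$. The $m+1$ medians cannot increase strictly. Hence the loss is at least $\kappa/64$ at the end of some $B_i$ with $i\ge1$.

The first classifier puts $B_i$ in bin $\min\{i+1,m\}$, and has no loss through the end of $B_{m-1}$. The second uses bin $\max\{i,1\}$. Its loss at the end of $B_m$ is $w(B_1,B_0)/2\le4^{-m}\kappa$. ∎

**Proposition 3.** *For every $m\ge2$, $\sup_\rho R^{\max}(m,\rho)\ge1/4$.*

*Proof.* Fix $\delta\in(0,1/20)$ and $\gamma=\lceil1/\delta\rceil$. Choose $k$ with $\sum_{i=\gamma}^k2\delta/(i+1)>m$. Take blocks $B_0,\dots,B_k$ of mass 1 and odds $\gamma^{i-k}$, and let $\rho=\gamma^k$. Classifier $i$ uses bin 2 on $B_i$ and bin 1 elsewhere. Write $\mu_i=\mu_{B_i}$ and $\bar\mu_i=(\mu_0+\dots+\mu_{i-1})/i$.

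Consider the end of $B_i$, for $i\ge\gamma$. All but a $2\delta$ fraction of the positive–negative pairs consist of a positive from $B_i$ and a negative from an earlier block. So classifier $i$ has AUROC at least $1-2\delta$, and the learner has at most $\psi(\mu_i,\bar\mu_i)+2\delta$. It suffices to find $i\in[\gamma,k]$ with $\psi(\mu_i,\bar\mu_i)\le3/4+\delta$, since the regret is then at least $1/4-5\delta$.

Spread each bin $b$ uniformly over $[b-1,b]$. This preserves $\psi$, and makes the distribution functions $G_i$ of $\mu_i$ and $F_i$ of $\bar\mu_i$ 1-Lipschitz. Choose $u_i\in[0,m]$ with $F_i(u_i)=1/2$. If $\psi(\mu_i,\bar\mu_i)>3/4+\delta$, then
$$G_i(u_i)/2\le1-\psi(\mu_i,\bar\mu_i)<1/4-\delta.$$
Since $F_{i+1}=(iF_i+G_i)/(i+1)$, we get $F_{i+1}(u_i)<1/2-2\delta/(i+1)$. Hence $u_{i+1}\ge u_i+2\delta/(i+1)$. By the choice of $k$, this cannot hold for every $i\in[\gamma,k]$. ∎

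### Regret at a Given Round

The preceding arguments find one bad round, which a randomized learner can hide among many good ones. To bound $R$ we must force errors on average. We do this with three nested scales of odds.

**Proposition 4.** *For $m\ge32$ and $\rho\ge4$,*
$$R(m,\rho)=\Omega\big(\min\{\ln\rho/m,\ (\ln m/m)^{1/3}\}\big),$$
*already with $K=O(m)$.*

*Proof.* **Parameters.** Let $L=\lfloor\log_4\rho\rfloor$. Let $Z=2^H\ge16$ be the smallest power of two with
$$Z\min\{L,\ Z^2\lfloor H/2\rfloor\}\ge8m.$$
It suffices to prove a lower bound of $\Omega(1/Z)$. Put $W=\min\{L,\lfloor H/2\rfloor\}$ and $k=\lceil4m/(WZ)\rceil$. Using $W\lfloor L/W\rfloor\ge L/2$, we get $k\le\min\{Z^2,\lfloor L/W\rfloor\}$. Together with the minimality of $Z$, this gives
$$k\le Z^2,\qquad 4^{kW}\le\rho,\qquad 4^W\le Z\le16m,\qquad 4m\le kWZ=O(m).$$

**Instances.** All odds below are to be multiplied by $4^{-kW}$, which changes no weight. Let $u_i=(1+1/Z)^i$. For $0\le i\le k$, block $B_i$ has odds $4^{iW}$ and mass $u_i/Z$. The *short instance* $i\in[k]$ is $B_0,\dots,B_i$.

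The *long instance* $(i,j,l)$, where $i\in[k]$, $0\le j<W$ and $0\le l<Z$, continues the short instance $i$ in two steps.

1. It presents blocks $C_1,\dots,C_{W-1}$, where $C_a$ has odds $4^{(i-1)W+a}$ and mass $u_i/Z$. We also write $C_0=B_{i-1}$ and $C_W=B_i$.
2. It presents $E_0$ and $E_Z$, followed by $E_a$ for the $H$ successive midpoints $a$ in the bisection of $[0,Z]$ down to $[l,l+1]$. Block $E_a$ has odds $4^{(i-1)W+j}(2+a/Z)$ and mass $u_i2^{-\nu(a)/4}$. Here $2^{\nu(a)}$ is the largest power of two dividing $a$, except that $\nu(0)=\nu(Z)=0$.

An instance has at most $k+W+H+2\le m/4+3+\frac32\log_2(16m)\le m$ blocks. So for each instance we can include a classifier that ranks its blocks by odds. This classifier follows the timetable of its own instance, whichever instance is being played, and announces bin 1 afterwards. The announcements thus reveal nothing, and the regret is at least the learner's loss.

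The instances form a tree under common prefixes. Draw the learner's coins and the labels of all nodes once. Each node then has one median, shared by all instances containing it. We show that, whatever these medians are, the average loss is $\Omega(1/Z)$ over either the short or the long instances.

Let $I$ be the number of inverted pairs $(B_i,B_{i'})$ with $0<i-i'\le Z$.

**Case $I\ge k/16$.** In the short instance $i$ we have $\bar N\le2u_i$ and $\bar P\le\frac43\,4^{iW}u_i/Z$. For $0<i-i'\le Z$, block $B_{i'}$ has mass at least $u_i/(eZ)$ and at most a quarter of the odds of $B_i$. Hence
$$w(B_i,B_{i'})\ge\frac9{32eZ}\ge\frac1{10Z}.$$
By Lemma 1, the average loss over the short instances is at least $1/(1280Z)$.

**Case $I<k/16$.** Call an index *clean* if it belongs to none of the $I$ pairs. We first show that $M_{B_i}$ increases strictly along the clean indices.

Cut the indices into consecutive groups of size $Z/2$, and take a median of the $M_{B_i}$ in each full group. If this median failed to increase between two adjacent full groups, they would contain $(Z/4)^2\ge k/16$ inverted pairs. So the group medians increase.

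Now let $i<i'$ be clean. If $i'-i\le Z$, then $M_{B_i}<M_{B_{i'}}$ by cleanness. Otherwise a full group lies between them. In that case $M_{B_i}$ is below the median of the next group, and $M_{B_{i'}}$ is above the median of the preceding group, which gives the same conclusion. Also, at least $k-4I>3k/4$ values $i\in[k]$ have both $i-1$ and $i$ clean.

Call $l$ *regular* if, for every $0\le b<H$, both endpoints $a$ of its bisection interval of length $2^{b+1}$ satisfy $\nu(a)\le3b+4$. At most $Z2^{-3b-5}$ points violate this inequality, and each affects $2^{b+2}$ values of $l$. The fraction of irregular $l$ is thus at most $\sum_b2^{-2b-3}\le1/6$.

Call $(i,j,l)$ *eligible* if $i-1$ and $i$ are clean and $l$ is regular. There are at least $\frac58kWZ$ eligible instances. The *key pairs* of such an instance are:

- each midpoint block, with each endpoint block of the interval it bisects;
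- $E_0$ with each of $C_0,\dots,C_j$, and $E_Z$ with each of $C_{j+1},\dots,C_W$.

Every key pair has weight at least $1/(700Z)$. To see this, measure masses in units of $u_i$ and odds in units of $4^{(i-1)W+j}$. The $E$-blocks have odds at most 3 and total mass at most $2+\sum_b2^{-b/4}<9$. The other blocks have total mass at most 3. Each of them has mass at most $1/Z$, and their odds are distinct powers of 4 not exceeding $Z$. Thus $\bar N\le12$ and $\bar P\le29$. The numerator of the weight of a pair of the first kind is at least
$$2^{-b/4}\cdot2^{-(3b+4)/4}\cdot\frac{2^b}Z=\frac1{2Z}.$$
For a pair of the second kind, the masses are 1 and at least $1/(2Z)$, and the odds differ by at least 1. This proves the bound on the weights.

Suppose that an eligible instance has no inverted key pair. Then its bisection intervals map to nested intervals of medians. In particular, the real open interval $(M_{E_l},M_{E_{l+1}})$ is nonempty. It lies above $M_{C_0},\dots,M_{C_j}$ and below $M_{C_{j+1}},\dots,M_{C_W}$. Two different such instances $(i,j,l)$ and $(i',j',l')$ have disjoint intervals:

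- if $i<i'$, they are separated because $M_{B_i}\le M_{B_{i'-1}}$;
- if $i=i'$ and $j<j'$, they are separated by $M_{C_{j+1}}$;
- if only $l$ differs, they are separated by the median of the midpoint block at which the bisections part.

The endpoints lie in $[m]$, so there are fewer than $m\le kWZ/4$ such instances. At least $3/8$ of all long instances are therefore eligible and have an inverted key pair. The average loss over the long instances is at least $\frac38\cdot\frac18\cdot\frac1{700Z}$.

To finish, play a uniform short instance or a uniform long instance, each with probability $1/2$. The expected regret is at least $1/(30000Z)-o(1)$. ∎

**Remark:** The three scales contribute up to $Z^2$, $\Theta(\log Z)$ and $Z$ disjoint intervals. Their product explains why regret $1/Z$ can require order $Z^3\log Z$ bins.

## Matching Algorithms

### Nested Cost-Sensitive Learning

Like OMCSL, we use a grid of costs. Instead of selecting one cost, we issue an integer score whose $i$-th threshold serves the $i$-th cost.

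Let $\mathcal H$ consist of the rules $\mathbb I(s^j\ge a)$ for $j\in[K]$ and $a\in[m+1]$. It includes both constant rules. Let $\mathrm{FN}_h$ and $\mathrm{FP}_h$ count the false negatives and false positives of $h$ so far. For a score sequence $z$, let $\mathrm{FN}_i$ and $\mathrm{FP}_i$ be those of $\mathbb I(z\ge i)$.

**Proposition 5.** *Fix $0<c_1<\dots<c_d$ and $\lambda\in(0,1/4]$. Put $\Lambda=\frac2\lambda\ln\frac{d|\mathcal H|}\lambda$. There is a learner with scores $z_t\in\{0,\dots,d\}$ such that, with probability at least $1-\lambda$, for all $t$, $i$ and $h$,*
$$\mathrm{FN}_i+c_i\mathrm{FP}_i\le(1+3\lambda)(\mathrm{FN}_h+c_i\mathrm{FP}_h)+(1+c_i)\Lambda.\tag{2}$$
*On this event, every admissible round satisfies*
$$\max_jA_t(s^j)-A_t(z)\le2(\xi+3\lambda+\Lambda/n),\tag{3}$$
*where $\xi=\max_i(\alpha_{i+1}-\alpha_i)$, with $\alpha_i=c_iN_t/(P_t+c_iN_t)$, $\alpha_0=0$ and $\alpha_{d+1}=1$.*

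*Proof.* Let $\theta_i=c_i/(1+c_i)$, with $\theta_0=0$ and $\theta_{d+1}=1$. Define the loss $\ell_i(b,y)=(1-\theta_i)y(1-b)+\theta_i(1-y)b$. Keep weights $\omega_{i,h}$, initially 1. After each round, multiply $\omega_{i,h}$ by $1+\lambda g_{i,h}$, where
$$g_{i,h}=\ell_i(\mathbb I(z\ge i),y)-\ell_i(h,y)=(y-\theta_i)\big(h-\mathbb I(z\ge i)\big).$$

The function $\Delta(z,y)=\sum_{i,h}\omega_{i,h}g_{i,h}$ is affine in $y$, and all its terms are nonpositive for $y\in[\theta_z,\theta_{z+1}]$. Its slope is nonnegative at $z=0$ and nonpositive at $z=d$. So some mixture of adjacent scores $z-1$ and $z$ has slope zero, and the learner plays it. The mixed function is constant and is nonpositive at $\theta_z$, hence at both labels.

The total weight is therefore a nonnegative supermartingale. By Ville's inequality, it never exceeds $d|\mathcal H|/\lambda$, except with probability $\lambda$. We have $\ln(1+\lambda g)\ge\lambda g-\lambda^2g^2$, and $g^2$ is at most the sum of the two losses. Thus
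$$(1-\lambda)\sum\ell_i(\mathbb I(z\ge i),y)\le(1+\lambda)\sum\ell_i(h,y)+\Lambda/2.$$
Multiplying by $(1+c_i)/(1-\lambda)$ gives (2).

For (3), let $\mathbf e=(\mathrm{FN}/P_t,\mathrm{FP}/N_t)$ and $\mathbf c(\alpha)=(1-\alpha,\alpha)$. Dividing (2) by $P_t+c_iN_t$ gives
$$\mathbf c(\alpha_i)^\top(\mathbf e_i-\mathbf e)\le3\lambda+\Lambda/n$$
for every $\mathbf e$ in the convex hull of the $\mathbf e_h$. This also holds for $\mathbf e_0=(0,1)$ and $\mathbf e_{d+1}=(1,0)$.

Let $\delta=\xi+3\lambda+\Lambda/n$ and $\bar\alpha=(\alpha_i+\alpha_{i+1})/2$. Then $\mathbf c(\bar\alpha)^\top(\mathbf e'-\mathbf e)\le\delta$ for every $\mathbf e'$ on the segment $[\mathbf e_i,\mathbf e_{i+1}]$. So no point of the learner's polygonal error curve exceeds a point of a classifier's curve by more than $\delta$ in both coordinates.

View these two curves as nonincreasing functions $\hat f$ and $f$. Then $\hat f(u)\le f(u-\delta)+\delta$ for almost every $u>\delta$, and so $\int\hat f\le\int f+2\delta$. Each integral is one minus the corresponding AUROC. ∎

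**Proposition 6.** *$R^{\max}(m,\rho)\le(2+\ln\rho)/m$.*

*Proof.* Take $d=m-1$ and $s_t=z_t+1$. With $\sigma$ the sigmoid function, $\alpha_i=\sigma(\ln c_i-\ln(P_t/N_t))$. The function $u\mapsto\max_{|b|\le\ln\rho}\sigma'(u-b)$ has integral $1+\frac12\ln\rho$. Choose the $\ln c_i$ to cut this integral into $m$ equal parts. Then $\xi\le(1+\frac12\ln\rho)/m$ at every admissible round. The failure event adds at most $\lambda$ to (3). Let $n\to\infty$ and then $\lambda\to0$. ∎

### Reusing the Bins

To remove the dependence on $\rho$, we compute scores on a long grid and compress them online. Fix $\epsilon\in(0,1/8]$ and put
$$D=\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil+1,\qquad Y=\lceil\epsilon^{-1}\ln\rho\rceil+D.$$
Apply Proposition 5 with $\lambda=\epsilon$ and costs $c_i=e^{(i-1/2)\epsilon}$ for $-Y<i\le Y$, so that $z_t\in\{-Y,\dots,Y\}$. Take $n$ large enough that $1\le\Lambda\le\epsilon n$. At admissible rounds $\xi\le\epsilon$, so the right side of (3) is at most $10\epsilon$.

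Let $\mathrm{clip}_a$ denote projection onto $[-a,a]$. Put $\tilde P_t=P_t+n$ and $\tilde N_t=N_t+n$. The position of the current class ratio on the grid is
$$\beta(t)=\mathrm{clip}_Y\big(\lfloor\epsilon^{-1}\ln\tilde P_t\rfloor-\lfloor\epsilon^{-1}\ln\tilde N_t\rfloor\big).$$

**Algorithm 1** Score compression

1. Initialize $i=0$ and $\tau_0=\beta_0=o_0=0$.
2. For each round $t$:
   1. Obtain $z_t$ and output $v_t=o_i+\mathrm{clip}_{7D}(z_t-\beta_i)$.
   2. Receive $y_t$.
   3. If $\tilde P_t\ge(1+\epsilon)\tilde P_{\tau_i}$ and $\tilde N_t\ge(1+\epsilon)\tilde N_{\tau_i}$, end epoch $i$. Set $\tau_{i+1}=t$, $\beta_{i+1}=\beta(t)$ and $o_{i+1}=o_i+\mathrm{clip}_{4D}(\beta_{i+1}-\beta_i)$, and increase $i$.

An epoch ends only when both classes have grown. The offset $o_i$ then moves by at most $4D$, however far the class ratio has moved.

**Lemma 2.** *On the event (2), every admissible round satisfies $A_t(v)\ge A_t(z)-76\epsilon$.*

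*Proof.* We first note that at every round $\tau$,
$$\text{at most }3\epsilon\tilde P_\tau\text{ of the positives so far have }z<\beta(\tau)-D.\tag{4}$$
Let $i=\beta(\tau)-D$. If $i\le-Y$ there are no such positives. Otherwise $c_i\le\epsilon\tilde P_\tau/\tilde N_\tau$, and (2) with $h\equiv1$ gives $\mathrm{FN}_i\le2c_i\tilde N_\tau+\Lambda\le3\epsilon\tilde P_\tau$.

For the analysis, cut the current epoch at $t$ and number it $k-1$. Set $\tau_k=t$, and define $\beta_k$ and $o_k$ by the usual formulas. In every epoch, one of $\tilde P$ and $\tilde N$ grows by a factor of at most $1+\epsilon+1/n\le1+2\epsilon$. We claim that all but $19\epsilon\tilde P_t$ positives satisfy
$$z-\beta_k\ge-D\quad\text{and}\quad v-o_k\ge\min\{z-\beta_k,\ D+1\}.\tag{5}$$

Let $i_0$ be the first epoch with $\tilde P_{\tau_{i_0+1}}>\epsilon\tilde P_t$. An increase in $\beta$ is at most the accompanying increase in $\lfloor\epsilon^{-1}\ln\tilde P\rfloor$. So the upward moves of the offset total at most $D$ over the epochs after $i_0$. They total at most $5D$ if epoch $i_0$ is included.

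Call epoch $i$ a *drop* if $\beta_{i+1}-\beta_i<-4D$. During a drop $\tilde N$ grows by a factor above $1+2\epsilon$, so the drop contains at most $2\epsilon\tilde P_t$ positives. Discard the following positives:

- those before epoch $i_0$;
- those in the last three drops, or in all drops if there are fewer;
- those that arrived by $\tau_j$ and have $z<\beta_j-D$, where $j$ is $k$ or one of these drops.

By (4), we discard at most $(1+6+12)\epsilon\tilde P_t$ positives. Consider a remaining one, from epoch $i$. It satisfies the first part of (5). If there are at least four drops among epochs $i,\dots,k-1$, then
$$v-o_k\ge-7D+16D-5D\ge D+1.$$

Otherwise let $j$ be the first of these drops, or $j=k$ if there is none. Since the example was kept, $j>i$. There is no drop among $i,\dots,j-1$, so $o_j-\beta_j\le o_i-\beta_i$. If $z-\beta_i\le7D$, this gives $v-o_j\ge z-\beta_j$. If $z-\beta_i>7D$, then $v-o_j\ge7D-5D\ge D+1$. In both cases,
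$$v-o_j\ge\min\{z-\beta_j,\ D+1\}.$$
For $j=k$ this is (5). For $j<k$, the right side is at least $-D$, and $o_j-o_k\ge4D-D$. Hence $v-o_k\ge2D\ge D+1$, which proves the claim.

Both (2) and the algorithm are symmetric under exchanging the classes and negating the scores. So all but $19\epsilon\tilde N_t$ negatives satisfy
$$z-\beta_k\le D\quad\text{and}\quad v-o_k\le\max\{z-\beta_k,\ -D-1\}.$$
For a remaining positive $a$ and a remaining negative $b$, these inequalities give $v_a-v_b\ge\min\{z_a-z_b,1\}$. Thus $\psi(v_a-v_b)\ge\psi(z_a-z_b)$. Since $\tilde P_t\le2P_t$ and $\tilde N_t\le2N_t$, the other pairs form at most a $76\epsilon$ fraction of all pairs. ∎

The scores $v_t$ are unbounded, but at any time most of them lie close together. In the notation of the proof, an example from epoch $i$ has *age* $k-i$, and satisfies $|v-o_k|\le7D+4D(k-i)$. Each completed epoch multiplies both $\tilde P$ and $\tilde N$ by at least $1+\epsilon$. So at an admissible round, for every integer $a\ge0$,
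$$\text{at most a }2(1+\epsilon)^{-a}\text{ fraction of each class has age at least }a+2.\tag{6}$$

**Proposition 7.** *For all $m\ge2$ and all $\rho$, $R(m,\rho)=O((\ln m/m)^{1/3})$.*

*Proof.* Draw $U$ uniformly from $[m]$ once, and output $s_t=1+((v_t+U)\bmod m)$. Given the $v$'s, we have $s_a-s_b=v_a-v_b$ except with probability at most $|v_a-v_b|/m$.

By (6), the mean age in each class is $O(1/\epsilon)$. So the mean of $|v_a-v_b|$ over positive–negative pairs is $O(D/\epsilon)$. Combining this with (3), Lemma 2 and the failure probability $\epsilon$ gives
$$\mathbb E\,r_t=O\Big(\epsilon+\frac{\ln(1/\epsilon)}{\epsilon^2m}\Big).$$
Take $\epsilon=\min\{1/8,(\ln m/m)^{1/3}\}$. ∎

This learner can do badly in the rounds when its scores wrap around the table. To control all rounds, we move gradually between the two halves of the table instead.

**Proposition 8.** *For all $m\ge2$ and all $\rho$, $R^{\max}(m,\rho)\le1/4+O((\ln^2m/m)^{1/3})$.*

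*Proof.* Let $G=\lceil D/\epsilon\rceil$. In each round $t$ of epoch $i$, draw an independent uniform $U_t\in[0,1)$ and put $g_t=\lfloor i/G+U_t\rfloor$. Use the lower half of the table if $g_t$ is even, and the upper half otherwise. Within that half, use the bin whose displacement from a fixed central bin is
$$v_t-o_{G\max\{g_t-1,0\}}.$$
This offset is already known, and the displacement is at most $7D+8DG$ in absolute value. So $O(\epsilon^{-3}\ln^2(1/\epsilon))$ bins suffice. For large $m$ we may therefore take $\epsilon=\Theta((\ln^2m/m)^{1/3})$. For bounded $m$ the claim is trivial.

Fix an admissible $t$ and condition on the $v$'s. By (6), all but a $2\epsilon$ fraction of each class has age at most $2D+1$. Take a positive $a$ and a negative $b$ among these examples. Except with probability $4D/G\le4\epsilon$, replacing their epoch numbers by $k-1$ changes neither $g_a$ nor $g_b$.

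After this replacement, $g_a$ and $g_b$ are i.i.d. on two adjacent integers. If they agree, the pair is compared exactly as under $v$. They differ with probability at most $1/2$, and then either example is equally likely to be in the upper half. So the expected contribution of the pair is at least $\psi(v_a-v_b)-1/4-4\epsilon$. Hence
$$\mathbb E[A_t(s)\mid v]\ge A_t(v)-1/4-8\epsilon.$$

Changing one $U_a$ changes $A_t(s)$ by at most $1/P_t$ or $1/N_t$, according to the label. The squares of these bounds sum to $1/P_t+1/N_t\le2(1+\rho)/t$. By McDiarmid's inequality, $A_t(s)$ falls $\epsilon$ below its conditional mean with probability at most $\exp(-\epsilon^2t/(1+\rho))$. The sum of these probabilities over $t\ge2n$ vanishes as $n\to\infty$. Together with (3) and Lemma 2, this gives $R^{\max}\le1/4+O(\epsilon)$. ∎

### The Minimax Regret

We can now state the full result.

**Theorem 1.** *For $m\ge32$ and $\rho\ge4$,*
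$$R(m,\rho)=\Theta\Big(\min\Big\{\frac{\ln\rho}m,\ \Big(\frac{\ln m}m\Big)^{1/3}\Big\}\Big),\qquad R^{\max}(m,\rho)=\Theta\Big(\min\Big\{\frac{\ln\rho}m,\ 1\Big\}\Big).$$
*For every $m\ge2$,*
$$\frac14\le\sup_\rho R^{\max}(m,\rho)\le\frac14+O\Big(\Big(\frac{\ln^2m}m\Big)^{1/3}\Big).$$

*Proof.* The first statement follows from Propositions 4, 6 and 7, since $R\le R^{\max}$. The second follows from Propositions 2 and 6, using $r_t\le1$ and $1-e^{-u}\ge\frac12\min\{u,1\}$. The third follows from Propositions 3 and 8. ∎

**Remark:** The cube-root regime begins only when $\ln\rho$ has order $m^{2/3}(\ln m)^{1/3}$, and Proposition 3 also uses extreme imbalance. These results describe what can be promised independently of the imbalance. For ratios met in practice, the relevant conclusion is that a small regret $\epsilon$ takes $\Theta(\epsilon^{-1}\ln\rho)$ bins.

## Conclusion

We have determined how closely a learner with $m$ score bins can track the online AUROC of the best classifier on long, arbitrary streams of unknown length. Selecting among the classifiers leaves constant regret. A learner that assigns its own bins does better, but its worst-case regret does not vanish with more data. We have not treated the area under the precision-recall curve, streams of known length, or the dependence of $R$ on a small fixed number of classifiers.
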